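# A Short Proof of Square-Root Regret for Lost-Sales Inventory Systems with Lead Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm replenishes a single product with a positive lead time, loses unmet demand, and observes only its sales. Zhang, Chao and Shi [*Management Science* 66(5): 1962–1980 (2020)] showed that their simulated cycle-update (SCU) algorithm has expected regret $O(\sqrt T)$ against the optimal base-stock policy. We give a short, self-contained proof of this theorem, for the same algorithm and under a weaker assumption. The proof rests on the monotonicity of the inventory dynamics, an explicit formula for the cost of a phase, and a telescoping sum. Separately, we give a one-page proof that an algorithm without cycles attains the same rate, with a constant polynomial in the lead time.

*Key words:* inventory, lost sales, lead time, base-stock policy, censored demand, regret analysis

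## 1. Introduction

Lost-sales inventory systems with lead times are hard to control even when the demand distribution is known, because the optimal order depends on every order in transit (Zipkin (2008)). Base-stock policies are a standard substitute. Their cost is convex in the base-stock level (Janakiraman and Roundy (2004)), and the best of them is asymptotically optimal as the lost-sales penalty grows (Huh et al. (2009b)).

When the distribution is unknown, the level must be learned from sales. Huh et al. (2009a) achieved regret $O(T^{2/3})$ over $T$ periods. Zhang et al. (2020), henceforth ZCS, reached the optimal order $O(\sqrt T)$ with the SCU algorithm. Later work turned to other algorithms. Agrawal and Jia (2022) used convex bandit methods to obtain a square-root bound that is linear in the lead time but has logarithmic factors. Lyu et al. (2024) used confidence bounds with the Kaplan–Meier estimator, and Amiri et al. (2026) treated non-stationary demand.

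The only proof we know of the bound for SCU is the original one. It has seven lemmas and three propositions, and it imports results on convexity, monotonicity, Harris chains and runs in Bernoulli trials. We show that much less is needed.

### 1.1. Main Results and Contributions

We prove Theorem 1 of ZCS with the algorithm unchanged and no logarithmic loss. The only outside tools are Wald's identity and the strong Markov property of an i.i.d. sequence. Three observations shorten the argument.

(a) The base-stock dynamics preserve both the coordinatewise order and the total stock. This one fact shows that SCU can be run on sales data and bounds the effect of changing the target. It replaces Lemmas 1, 2 and 5 of ZCS.

(b) SCU measures the gradient on only one of the two phases of a cycle. The resulting errors telescope, so we need no stationary distribution and no estimate of the bias of individual gradients.

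(c) The cost of a phase is an explicit maximum of affine functions. This gives convexity. It also shows that the expected gradient is positive whenever the target is too high for surplus stock to be sold. We therefore never prove that the targets approach the optimum, and we never use the optimality of the benchmark.

A reader who wants only the existence of an algorithm with $O(\sqrt T)$ regret can take a still shorter route. Theorem 2 gives one, and its proof needs only §2, §4.4 and Lemma 4.

### 1.2. Outline and General Notation

The model is in §2 and the SCU algorithm is in §3. Theorem 1 is proved in §4.3 from four lemmas, whose proofs are in the Appendix. The algorithm without cycles is in §4.4, and §4.5 gives the sources of the ideas we use.

We write $x^+=\max(x,0)$, and $\mathbf P_J$ for the projection onto a closed interval $J$. The *total* $\sum\mathbf y$ of a vector is the sum of its entries. One vector *dominates* another if it is at least as large in every entry. The supremum norm is $\|\cdot\|$.

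## 2. Model Description

The demands $D_1,D_2,\dots$ are i.i.d. copies of a nonnegative continuous random variable $D$. The lead time is an integer $L\ge1$, and the system starts empty. In period $t$ the firm has $I_t$ on hand, orders $q_t\ge0$, and observes its sales $\min(I_t,D_t)$. With unit costs $h,p>0$, the cost and the dynamics are

$$C_t=h(I_t-D_t)^++p(D_t-I_t)^+,\qquad I_{t+1}=(I_t-D_t)^++q_{t-L+1}.$$

The state after ordering is $\mathbf y_t=(q_t,\dots,q_{t-L+1},I_t)$. Its total is the inventory position. We put

$$b=p+(L+1)h,\qquad A_t=D_{t-L}+\dots+D_t,\qquad \mathcal F_t=\sigma(D_1,\dots,D_{t-1}).$$

The *$s$-system*, marked by a superscript $s$, uses base-stock level $s$ throughout. It starts from $\mathbf y_1^s=(s,0,\dots,0)$ and then reorders what it sells. Thus $\mathbf y^s_{t+1}=\Phi_t(\mathbf y^s_t)$, where

$$\Phi_t(z_1,\dots,z_L,I)=\big(\min(I,D_t),\,z_1,\dots,z_{L-1},\,z_L+(I-D_t)^+\big).\tag{1}$$

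For $t>L$ the pipeline consists of the last $L$ sales, so

$$I^s_t-D_t=s-A_t+\sum_{i=t-L}^{t-1}(D_i-I_i^s)^+.\tag{2}$$

The regret of an algorithm against level $S$ is $\mathcal R_T(S)=\sum_{t=1}^T(C_t-C_t^S)$.

## 3. The Simulated Cycle-Update Policy (SCU)

The firm knows numbers $\underline D<\bar D$. Put $\underline S=(L+1)\underline D$, $\bar S=(L+1)\bar D$ and $\Delta=\bar S-\underline S$.

**Assumption 1.** *The probability $c=\mathbb P(D\le\underline D)$ satisfies $0<c<1$.*

ZCS assume that $c>0$, that the optimal level $S^*$ lies in $[\underline S,\bar S]$, and that $\mathbb P(D\ge(S^*+\delta)/(L+1))>0$ for some $\delta>0$. The last two conditions give $c<1$, so their assumption implies ours.

### 3.1. Phases, Cycles, and the Function G

The *triggering periods* are $t_1=1$ and

$$t_{j+1}=\min\{t\ge t_j+L:\ I_i^{\underline S}>D_i\ \text{ for } t-L\le i<t\}.$$

They are stopping times for $(\mathcal F_t)$. *Phase* $j$ is $[t_j,t_{j+1})$, and its length is $n_j\ge L$. *Cycle* 1 is phase 1, and cycle $k\ge2$ consists of phases $2k-2$ and $2k-1$. Cycle $k$ starts in period $\tau_k$ and has length $m_k$.

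For $j\ge2$ let $Z_j=(D_{t_j-1},\dots,D_{t_j-L})$. For $s\ge\underline S$, let $G_j(s)$ be the cost over phase $j$ of the dynamics (1) started from $(Z_j,\,s-\sum Z_j)$. For $j=1$ the starting state is $(s,0,\dots,0)$. We write $G_j'$ for the right derivative of this piecewise linear function.

### 3.2. The Algorithm

SCU splits its on-hand stock into a *withheld* part $\hat I_t$ and a *regular* part $\tilde I_t=I_t-\hat I_t$. Fix $\gamma>0$ and let $\eta_k=\gamma/\sqrt k$.

**Algorithm 1 (SCU, due to ZCS).**

**Step 0.** Choose a target $S_1\in[\underline S,\bar S]$ and set $\hat I_1=0$.

**Step 1.** In each period $t$ of cycle $k$, order $q_t=(S_k-\tilde I_t-\sum_{i=1}^{L-1}q_{t-i})^+$. Serve demand from regular stock first, so that

$$\hat I_{t+1}=\big(\hat I_t-(D_t-\tilde I_t)^+\big)^+.$$

**Step 2.** At the end of cycle $k$, compute $g_k=G'_{2k-1}(S_k)$ and set

$$S_{k+1}=\mathbf P_{[\underline S,\bar S]}(S_k-2\eta_kg_k),$$

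omitting the factor 2 when $k=1$. Then replace $\hat I_{\tau_{k+1}}$ by $(\hat I_{\tau_{k+1}}+S_k-S_{k+1})^+$.

We write $W_k=\hat I_{\tau_k}$ for the withheld stock after this replacement, and we put $S_0=S_1$. Both $S_k$ and $W_k$ are $\mathcal F_{\tau_k}$-measurable.

## 4. Performance Analysis and Discussions

### 4.1. Main Result

**Theorem 1.** *Under Assumption 1 there is a constant $K$, depending on the problem instance and on $\gamma$, such that SCU satisfies*

$$\mathbb E[\mathcal R_T(S)]\le K\sqrt T\qquad\text{for all }T\ge1\text{ and all }S\in[\underline S,\bar S].$$

Taking $S=S^*$ gives Theorem 1 of ZCS.

### 4.2. Building Blocks for Regret Analysis

The first two lemmas are sample-path statements.

**Lemma 1.** *(a) For $s,s'\ge\underline S$, we have $|C_t^s-C_t^{s'}|\le b|s-s'|$ and $G_j(s)=\sum_{t\in\text{phase }j}C_t^s$.*

*(b) In each period $t$ of cycle $k$, the regular state $\tilde{\mathbf y}_t=(q_t,\dots,q_{t-L+1},\tilde I_t)$ has total $S_k$, and*

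$$\tilde I_t\ge I_t^{\underline S},\qquad |\tilde I_t-I_t^{S_k}|\le|S_k-S_{k-1}|,\qquad 0\le\hat I_t\le W_k\le\Delta.$$

*Moreover, $\tilde I_t=I_t^{S_k}$ throughout phase $2k-1$.*

By part (b), the firm's sales reveal the sales and stockouts of the $\underline S$-system in every period, and those of the $S_k$-system in phase $2k-1$. These determine the triggering periods. By the chain rule in (1) they also determine $g_k$, barring a tie $D_t=I_t^{S_k}$, which has probability zero. Step 1 is unchanged if $D_t$ is replaced by sales. Hence SCU can be run on censored data.

**Lemma 2.** *For $j\ge2$, $G_j$ is convex on $[\underline S,\infty)$. If $k\ge2$ and $S_k\ge(L+1)a$, then*

$$g_k\ge h-b\cdot\#\{t\in\text{cycle }k:\ D_t\ge a\}.$$

The vector $Z_j$ determines the state of the $\underline S$-system at $t_j$, and the demands from $t_j$ on are independent of $\mathcal F_{t_j}$. So $(Z_j)_{j\ge2}$ is a Markov chain on $\{z\in\mathbb R_+^L:\sum z\le\underline S\}$. Let $Q$ be its transition operator, and put $M=3Lc^{-2L}$ and $\alpha=c^{3L}$.

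**Lemma 3.** *(a) $\mathbb E[n_j^2\mid\mathcal F_{t_j}]\le M^2$. Hence $\mathbb E[m_k\mid\mathcal F_{\tau_k}]\le2M$ and $\mathbb E[m_k^2]\le4M^2$.*

*(b) There is a linear operator $U$ on bounded measurable functions such that $\|Uv\|\le2\|v\|/\alpha$ and*

$$v-Qv=Uv-Q^2Uv.$$

The last lemma is the usual gradient descent inequality, with an interval as comparator.

**Lemma 4.** *Let $\Theta$ be a closed interval of length $d$, and let $J$ be a closed interval that meets $\Theta$. Suppose $s_i\in\Theta$ and $s_{k+1}=\mathbf P_\Theta(s_k-\theta_kg_k)$ for $k\ge i$, where the $g_k$ are real and the $\theta_k>0$ are nonincreasing. Then*

$$\sum_{k=i}^ng_k\,(s_k-\mathbf P_Js_k)\le\frac{d^2}{2\theta_n}+\frac12\sum_{k=i}^n\theta_kg_k^2 .$$

### 4.3. Proof of the Main Result

Fix $T$ and $S$. Let $k(t)$ be the cycle containing period $t$, and let $N=k(T)\le T$.

Lemma 1(a) gives $|g_k|\le bn_{2k-1}$, so $\mathbb E[g_k^2]\le b^2M^2$. Also $\sum_{k\le T}\eta_k\le2\gamma\sqrt T$. Therefore, for any closed interval $J$ meeting $[\underline S,\bar S]$ and any random index $n\le T$, Lemma 4 and Step 2 give

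$$\mathbb E\sum_{k=2}^ng_k(S_k-\mathbf P_JS_k)\le K_1\sqrt T,\qquad \mathbb E\sum_{k=1}^T|S_{k+1}-S_k|\le K_2\sqrt T,\tag{3}$$

where $K_1=\Delta^2/(4\gamma)+2\gamma b^2M^2$ and $K_2=4\gamma bM$.

We first bound the regret that SCU would have if it could jump to the $S_k$-system at the start of cycle $k$.

**Proposition 1.** $\mathbb E\sum_{t=1}^T\big(C_t^{S_{k(t)}}-C_t^S\big)=O(\sqrt T)$.

*Proof.* Let $\psi_j(s)=G_j(s)-G_j(S)$. Drop cycle 1 from the sum and complete cycle $N$. By Lemma 1(a), this changes the sum by at most

$$b\Delta(m_1+m_N)\le2b\Delta\Big(\sum_{k\le T}m_k^2\Big)^{1/2},$$

which has mean at most $4b\Delta M\sqrt T$. What remains is

$$2\sum_{k=2}^N\psi_{2k-1}(S_k)+\sum_{k=2}^N\big[\psi_{2k-2}(S_k)-\psi_{2k-1}(S_k)\big].\tag{4}$$

By convexity, $\psi_{2k-1}(S_k)\le g_k(S_k-S)$. So (3) with $J=\{S\}$ bounds the mean of the first term by $2K_1\sqrt T$.

For the second term, let $v_s(z)=\mathbb E[\psi_j(s)\mid Z_j=z]$, which is the same function for every $j\ge2$. Let $u_s=Uv_s$. Lemmas 1(a) and 3 give

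$$u_S=0,\qquad\|u_s-u_{s'}\|\le(2bM/\alpha)\,|s-s'|.\tag{5}$$

Given $\mathcal F_{\tau_k}$, the $k$th bracket in (4) has mean

$$(v_{S_k}-Qv_{S_k})(Z_{2k-2})=(u_{S_k}-Q^2u_{S_k})(Z_{2k-2}).$$

This is also the conditional mean of $u_{S_k}(Z_{2k-2})-u_{S_k}(Z_{2k})$. Since $\{k\le N\}=\{\tau_k\le T\}\in\mathcal F_{\tau_k}$, we may substitute this difference for the bracket without changing the mean of the sum. The new sum is empty if $N=1$. Otherwise it telescopes to

$$u_{S_2}(Z_2)-u_{S_N}(Z_{2N})+\sum_{k=3}^N(u_{S_k}-u_{S_{k-1}})(Z_{2k-2}).$$

By (5) and (3), its mean is at most $(2bM/\alpha)(2\Delta+K_2\sqrt T)$. **Q.E.D.**

Next we bound the withheld stock. A high target is pushed down by the gradient, and under any other target the withheld stock has a fixed chance of being sold.

**Proposition 2.** $\mathbb E\sum_{k=1}^TW_k=O(\sqrt T)$.

*Proof.* Since $D$ is continuous and $c<1$, we can choose $a>\underline D$ with $0<\mathbb P(D>a)\le h/(4bM)$. Let $S^\circ=(L+1)a$. Then $\mathbb P(A_{L+1}>S^\circ)>0$, so there is $\rho\in(0,\Delta]$ with

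$$\beta:=\mathbb P(A_{L+1}\ge S^\circ+2\rho)>0.$$

If $k\ge2$ and $S_k\ge S^\circ$, then Lemma 2 and Wald's identity give

$$\mathbb E[g_k\mid\mathcal F_{\tau_k}]\ge h-2bM\,\mathbb P(D\ge a)\ge h/2.$$

Hence (3) with $J=(-\infty,S^\circ]$ yields

$$\mathbb E\sum_{k=2}^T(S_k-S^\circ)^+\le(2K_1/h)\sqrt T.\tag{6}$$

Let $V_k$ be the withheld stock sold during cycle $k$. We have $W_1=0$ and $0\le W_{k+1}\le W_k-V_k+|S_{k+1}-S_k|$. Summing and using (3),

$$\mathbb E\sum_{k=1}^TV_k\le K_2\sqrt T.\tag{7}$$

A cycle $k\ge2$ has at least $2L\ge L+1$ periods. Regular sales in the first $L+1$ of them total at most $S_k$, because no order placed after period $\tau_k$ arrives in time. Thus $V_k\ge\min\{W_k,(A_{\tau_k+L}-S_k)^+\}$.

If $S_k\le S^\circ+\rho$, it follows that $\mathbb E[V_k\mid\mathcal F_{\tau_k}]\ge\beta\min(W_k,\rho)\ge\beta\rho W_k/\Delta$. Otherwise $(S_k-S^\circ)^+\ge\rho\ge\rho W_k/\Delta$. In both cases,

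$$W_k\le\frac\Delta\rho\Big((S_k-S^\circ)^++\frac1\beta\,\mathbb E[V_k\mid\mathcal F_{\tau_k}]\Big).$$

Now sum over $2\le k\le T$ and apply (6) and (7). **Q.E.D.**

*Proof of Theorem 1.* The one-period cost is $b$-Lipschitz in the on-hand stock. By Lemma 1(b), in each period of cycle $k$,

$$C_t-C_t^{S_k}\le b\,(W_k+|S_k-S_{k-1}|).$$

The right side is $\mathcal F_{\tau_k}$-measurable, so Lemma 3(a) gives

$$\mathbb E[\mathcal R_T(S)]\le\mathbb E\sum_{t=1}^T\big(C_t^{S_{k(t)}}-C_t^S\big)+2bM\,\mathbb E\sum_{k=1}^T\big(W_k+|S_k-S_{k-1}|\big).$$

By Propositions 1 and 2 and (3), this is at most $K\sqrt T$, with $K$ independent of $T$ and $S$. **Q.E.D.**

The constant obtained is exponential in $L$, and it depends on the upper tail of demand through $\rho$ and $\beta$. It is not the expression that ZCS quote in the discussion following their theorem, and we make no claim about that expression.

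### 4.4. An Algorithm without Cycles

This subsection is not needed for Theorem 1. Here we drop Assumption 1 and the continuity of demand. We assume only that demand is i.i.d. and not almost surely zero. Given $\bar S>0$, put $\mu=\mathbb E[\min(D,\bar S)]/\bar S\in(0,1]$.

**Algorithm 2.** Choose $s_1\in[0,\bar S]$. In period $t$, raise the inventory position to $s_t$ if it is lower. *Mark* period $t$ if $t>L$, no stock is left at its end, and none of the preceding $L$ periods is marked. Then set

$$s_{t+1}=\mathbf P_{[0,\bar S]}(s_t-\eta_tg_t),\qquad g_t=h-b\cdot\mathbb 1(t\text{ is marked}).$$

**Theorem 2.** *For all $T\ge1$ and $S\in[0,\bar S]$, Algorithm 2 satisfies*

$$\mathbb E[\mathcal R_T(S)]\le\Big(\frac{\bar S^2}{2\gamma}+\frac{\gamma b^2}{L+1}+\frac{3\gamma(L+1)h^2}{\mu}\Big)\sqrt T+\frac{3hL\bar S}{\mu}.$$

*Proof.* The regret is zero for $T\le L$, so let $T>L$. Let $x_t\in[s_t,\bar S]$ be the inventory position after ordering. Let $Y_t$ be cumulative sales through period $t$, so that $Y_t=0$ for $t\le L$. For $t>L$,

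$$(I_t-D_t)^+=x_{t-L}-(Y_t-Y_{t-L-1}).\tag{8}$$

The same holds in the $S$-system with $S$ in place of $x_{t-L}$. We claim that

$$e_t:=Y_t^S-Y_t\ \le\ r_t:=\sum_{\text{marked }i\le t}(S-s_i).$$

Both sides vanish for $t\le L$, and we continue by induction. If stock is left after period $t$, the algorithm has met all demand in that period, so $e_t\le e_{t-1}\le r_{t-1}=r_t$. Otherwise exactly one period $i\in[t-L,t]$ is marked. The target does not rise in unmarked periods, so $x_{t-L}\ge s_{t-L}\ge s_i$. Applying (8) to both systems gives

$$e_t\le e_{t-L-1}+S-x_{t-L}\le r_{t-L-1}+S-s_i=r_t,$$

which proves the claim.

Summing the costs by means of (8),

$$\mathcal R_T(S)=h\sum_{t=1}^{T-L}(x_t-S)+h\sum_{i=0}^Le_{T-i}+pe_T.$$

At most one of the last $L$ periods is marked, so $e_{T-i}\le r_T+\bar S$ for $1\le i\le L$. With $w_t=x_t-s_t\in[0,\bar S]$, we obtain

$$\mathcal R_T(S)\le h\sum_{t=1}^T(x_t-S)+br_T+2hL\bar S=\sum_{t=1}^Tg_t(s_t-S)+h\sum_{t=1}^Tw_t+2hL\bar S.\tag{9}$$

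The $i$th mark occurs no earlier than period $i(L+1)$. So Lemma 4 gives

$$\sum_{t=1}^Tg_t(s_t-S)\le\Big(\frac{\bar S^2}{2\gamma}+\gamma h^2+\frac{\gamma b^2}{L+1}\Big)\sqrt T.$$

Finally, $w_1=0$ and $w_{t+1}\le(w_t-(Y_t-Y_{t-1}))^++h\eta_t$. By (8), sales over $[t,t+L]$ either equal $x_t\ge w_t$ or include all of $D_{t+L}$. Therefore

$$w_{t+L+1}\le(w_t-D_{t+L})^++(L+1)h\eta_t.$$

Since $\min(w,D)\ge(w/\bar S)\min(\bar S,D)$ for $w\in[0,\bar S]$, independence gives $\mathbb E(w_t-D_{t+L})^+\le(1-\mu)\mathbb Ew_t$. Summing over $t$,

$$\mu\sum_{t=1}^T\mathbb Ew_t\le L\bar S+2(L+1)h\gamma\sqrt T.$$

Substituting these bounds in (9) completes the proof. **Q.E.D.**

### 4.5. Connection with Prior Literature

The SCU algorithm and the comparison with a system that is reset at each cycle are due to ZCS. So is the use of runs of small demands to end a phase and of large demands to clear withheld stock.

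Monotonicity in the base-stock level and mixing through small demands appear in Huh et al. (2009a). That a map preserving order and total is nonexpansive is an observation of Crandall and Tartar (1980). Convexity is due to Janakiraman and Roundy (2004). We reprove it through a maximum formula, a device also used for lost-sales dynamics by Goldberg et al. (2016).

Lemma 4 is the argument of Zinkevich (2003). Lemma 3(b) and its use combine Doeblin's argument with the Poisson-equation method of stochastic approximation (Benveniste et al. (1990)). Treating surplus stock as a queue goes back to Huh and Rusmevichientong (2009); see Pineci and Xu (2026) for a general form with zero lead time.

Two delicate points in the original analysis do not arise here. First, Lemma 6 of ZCS compares unconditional mean gradients, whereas the regret involves their products with $S_k-S^*$, and $S_k$ depends on past demand. Proposition 1 conditions on $S_k$ instead. Second, their Lemma 7 relies on the cost being strictly larger just above $S^*$, and (6) needs no such gap.

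The marks in Algorithm 2 are the periods in which one additional unit of stock would be sold, as in the derivative recursion of Huh et al. (2009a). Li et al. (2023) apply a general theory of stream stochastic gradient descent to this inventory model. We have not seen the pathwise inequality (9) elsewhere.

## 5. Concluding Remarks

The square-root regret of SCU follows from one comparison principle, one cost formula, one telescoping sum, and two uses of the gradient descent inequality.

ZCS asked whether exponential dependence on the lead time is necessary at the square-root rate. Agrawal and Jia (2022) showed that it is not, up to logarithmic factors, and Theorem 2 shows this without them. We do not know whether SCU itself admits a constant polynomial in $L$.

## Appendix: Proofs for Lemmas in §4

**Proof of Lemma 1.** (a) Each entry of (1) is nondecreasing in the state, and $\Phi_t$ preserves the total. So for $s\ge s'$, the vector $\mathbf y_t^s-\mathbf y_t^{s'}$ is nonnegative with total $s-s'$. Hence $0\le I_t^s-I_t^{s'}\le s-s'$, which gives the Lipschitz bound.

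Now take any state with total $s$ that dominates $\mathbf y^{\underline S}_{t_j}$, and let it follow (1) through phase $j$. It continues to dominate the $\underline S$-system, so it meets all demand in the last $L$ periods of the phase. Its state at $t_{j+1}$ is therefore

$$\Big(Z_{j+1},\ s-\sum Z_{j+1}\Big).\tag{10}$$

This applies to the $s$-system in every phase, which gives the formula for $G_j$.

(b) We show by induction on $k$ that $\tilde{\mathbf y}_{\tau_k}$ has total $S_k$ and dominates $\mathbf y^s_{\tau_k}$, where $s=\min(S_{k-1},S_k)$. For $k=1$ the two states are equal.

Suppose this holds for $k$. By Step 1, the regular state follows (1) during cycle $k$. Thus $\tilde{\mathbf y}_t-\mathbf y_t^s$ and $\mathbf y_t^{S_k}-\mathbf y_t^s$ are both nonnegative with total $S_k-s$. So $\tilde I_t$ and $I_t^{S_k}$ both lie in $[I_t^s,\,I_t^s+S_k-s]$, which gives the first two inequalities in (b). By (10), the regular state agrees with the $S_k$-system from the first triggering period after $\tau_k$ until Step 2 is applied.

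Let $\varepsilon=S_{k+1}-S_k$, and let $w\ge0$ be the withheld stock just before Step 2. That step adds $\min(w,\varepsilon)$ to the regular on-hand stock and $(\varepsilon-w)^+$ to the next order. Hence

$$\tilde{\mathbf y}_{\tau_{k+1}}=\mathbf y^{S_k}_{\tau_{k+1}}+\big((\varepsilon-w)^+,0,\dots,0,\min(w,\varepsilon)\big),$$

which has total $S_{k+1}$. If $\varepsilon\ge0$, this state dominates $\mathbf y^{S_k}_{\tau_{k+1}}$. If $\varepsilon<0$, it equals $\mathbf y^{S_{k+1}}_{\tau_{k+1}}$ by (10). This completes the induction.

Finally, $\hat I_t$ does not increase within a cycle, and $S_{k+1}+W_{k+1}=\max(S_{k+1},S_k+w)$ with $w\le W_k$. By induction $S_k+W_k\le\bar S$, so $W_k\le\Delta$. **Q.E.D.**

**Proof of Lemma 2.** Let $\Lambda_t$ be the demand lost by the $s$-system over $[t_j,t]$, with $\Lambda_t=0$ for $t<t_j$. This system dominates the $\underline S$-system, so it loses nothing in the $L$ periods before $t_j$ or in the $L$ periods before $t_{j+1}$. For $t$ in phase $j$, equation (2) therefore reads $I_t^s-D_t=s-A_t+\Lambda_{t-1}-\Lambda_{t-L-1}$. Hence

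$$\Lambda_t=\max\{\Lambda_{t-1},\ \Lambda_{t-L-1}+A_t-s\},\qquad(I_t^s-D_t)^+=s-A_t+\Lambda_t-\Lambda_{t-L-1}.$$

Summed over the phase, the differences $\Lambda_t-\Lambda_{t-L-1}$ give $(L+1)\Lambda_{t_{j+1}-1}$. Adding the penalty $p\Lambda_{t_{j+1}-1}$ and unrolling the recursion, we get

$$G_j(s)=h\sum_{t\in\text{phase }j}(s-A_t)+b\,\max_B\sum_{t\in B}(A_t-s).$$

Here $B$ ranges over the subsets of the phase, possibly empty, whose elements are more than $L$ apart. So $G_j$ is convex, and $G_j'(s)=hn_j-b|B|$ for some maximizing $B$.

Every $t$ in a maximizing $B$ has $A_t\ge s$, since otherwise deleting it would increase the sum. If $s\ge(L+1)a$, then each of the disjoint windows $[t-L,t]$, $t\in B$, contains a demand of at least $a$. For $j=2k-1$ these windows lie in cycle $k$, because $n_{2k-2}\ge L$. **Q.E.D.**

**Proof of Lemma 3.** Call a demand *small* if it is less than $\underline D$, which has probability $c$. By (2), if $D_{t-L},\dots,D_t$ are all small, then $I_t^{\underline S}>D_t$.

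(a) Cut the periods from $t_j$ on into blocks of length $2L$. Phase $j$ ends no later than the first block in which every demand is small. The index of that block is geometric with parameter $c^{2L}$, independently of $\mathcal F_{t_j}$. So $\mathbb E[n_j^2\mid\mathcal F_{t_j}]\le(2L)^2\cdot2c^{-4L}\le M^2$.

(b) Whatever $Z_j$ is, the next $2L$ demands are small with probability $c^{2L}$. In that case $L\le n_j\le2L$, so every entry of $Z_{j+1}$ is small. From any such $Z_{j+1}$, the next $L$ demands are small with probability $c^L$. In that case $n_{j+1}=L$, and $Z_{j+2}$ lists exactly these demands.

Thus $Q^2(z,\cdot)\ge\alpha\nu$ for every $z$, where $\nu$ is the law of $L$ independent demands conditioned to be small. Writing $\operatorname{osc}v=\sup v-\inf v$, it follows that $\operatorname{osc}(Q^2v)\le(1-\alpha)\operatorname{osc}v$. Consequently

$$\|Q^{2i}v-Q^{2i+1}v\|\le\operatorname{osc}(Q^{2i}v)\le2(1-\alpha)^i\|v\|.$$

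The series $Uv=\sum_{i\ge0}(Q^{2i}v-Q^{2i+1}v)$ therefore converges uniformly and has both stated properties. **Q.E.D.**

**Proof of Lemma 4.** Let $\xi_k=s_k-\mathbf P_Js_k$. Since $J$ meets $\Theta$, the point $\mathbf P_Js_k$ lies in $J\cap\Theta$. So $|\xi_k|\le d$ and

$$|\xi_{k+1}|\le|s_{k+1}-\mathbf P_Js_k|\le|\xi_k-\theta_kg_k|.$$

Squaring gives $g_k\xi_k\le(\xi_k^2-\xi_{k+1}^2)/(2\theta_k)+\theta_kg_k^2/2$. Because $1/\theta_k$ is nondecreasing, summation by parts bounds the sum of the first terms by $d^2/(2\theta_n)$. **Q.E.D.**
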